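# Asymptotic Bias of the Feature-based Homography Observer in Steady Flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The point-feature observer of Hua, Trumpf, Hamel, Mahony and Morin estimates a homography $H\in\mathrm{SL}(3)$ and the unmeasured translational part of its velocity. Its main version is designed for a camera whose velocity, divided by its distance to the scene, is constant. Its stability proof assumes that $H$ is bounded. These two hypotheses hold together only if the camera does not translate. This paper determines what happens when it does, for exact measurements of a fixed consistent feature set and initial errors in a compact sublevel set of the usual Lyapunov function. The group error $\hat HH^{-1}$ always tends to the identity. The velocity error tends to a limit in an explicit subspace of dimension two or three. For every nonzero velocity and all positive gains, this limit is nonzero for a set of initial errors of density one at the equilibrium. In level flight it is nonzero for almost every initial error in the sublevel set. For level flight from the reference position, we compute the $1/t$ term of the group error and show that $\hat H-H$ typically does not tend to zero.

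## I. Introduction

A vehicle that cruises over flat ground, or descends towards it, sees a sequence of images related by homographies. Gyroscopes measure the rotational part of the homography velocity. The translational part has to be learned from the images, and this learned term carries the estimate through occlusions. It is therefore important to know whether it is learned correctly.

Mahony et al. [3] developed complementary filters on $\mathrm{SL}(3)$ for this task. Hamel et al. [2] and Hua et al. [1] drove such filters directly with point correspondences. The design has since been extended to lines [4] and to image intensities [5], and the same motion model underlies the Bayesian filters of [6]. In that model the camera moves parallel to the scene at constant speed, or its distance to the scene changes exponentially. Proposition 1 of [1] gives local asymptotic stability provided that $H$ is bounded. Boundedness is also assumed in the general theory of observers with velocity bias on Lie groups, in particular by Khosravian et al. [7, Assumption (A2)]; see also [8], [9].

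Every motion of this model with nonzero velocity has an unbounded homography. In this paper we therefore ask: *does the observer converge on the motions for which it was designed?* To our knowledge the question has not been considered. For exact measurements and initial errors in a compact Lyapunov sublevel set, the answer has three parts.

1. The group error converges without any bound on $H$. This holds for both observers of [1], and locally on every matrix Lie group.
2. For the velocity estimate, boundedness is necessary. Under the above model, the error equilibrium fails to be attractive for every nonzero velocity, whatever the gains and features. We identify the subspace of residual errors.
3. In level flight from the reference position, the group error typically decays exactly like $1/t$. Since $H$ grows like $t$, a permanent offset remains in $\hat H$.

The linearized error system belongs to the class studied by Morgan and Narendra [10], and it is known that gradient adaptation can stall when excitation fades; see, for example, [11]. Here the regressor has determinant one, so it fades in some directions while blowing up in others. The usual application of Barbalat's lemma is then unavailable, and the nonlinear terms have unbounded coefficients. We control them with coordinates adapted to the expanding directions. We also add a cross term to the Lyapunov function, of a form borrowed from the hypocoercivity method of Dolbeault, Mouhot and Schmeiser [12].

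Section II recalls the observers and derives their error dynamics. Section III proves convergence of the group error. Section IV determines the bias in steady flight and gives a local modification that removes it. Section V concludes.

## II. Preliminary material

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, $\|\cdot\|$ for the operator norm, and $A^*$ for the adjoint of a linear map. The traceless part of a matrix is $X^0=X-\frac13\mathrm{tr}(X)I$, and $\pi_p=I-pp^\top$. On $\mathfrak{sl}(3)$, the map $\mathrm{Ad}_GX=GXG^{-1}$ has adjoint $\mathrm{Ad}_{G^\top}$.

### A. Camera motion

Let $n$ be the unit normal of the scene in the reference frame, and $\mathring d>0$ the distance from the reference camera to the scene. The current camera has a $C^1$ pose $(R,\xi)$, with $\dot R=R\Omega_\times$, and lies at distance $d=\mathring d-n^\top\xi>0$. Put
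$$v=\dot\xi/d,\qquad a=n^\top v=-\dot d/d .$$
The homography of [1] factors as
$$H=GR,\qquad G=(d/\mathring d)^{1/3}\Big(I+\frac{\xi n^\top}{d}\Big),\qquad \dot G=G\Gamma_0,\qquad \Gamma_0=(vn^\top)^0. \tag{1}$$
Thus $\dot H=H(\Omega_\times+\Gamma)$, where $\Gamma=\Gamma_1^0$ and $\Gamma_1=R^\top vn^\top R$. Two motion models are used in [1].

- **Model I (steady flight).** The vector $v$ is constant, so that $\dot\Gamma=[\Gamma,\Omega_\times]$. We allow any continuous $\Omega$. For $v\ne0$, the cases $a=0$, $a>0$ and $a<0$ are called *level flight*, *descent* and *climb*.
- **Model II.** The vector $R^\top v$ is constant, so that $\dot\Gamma_1=\Gamma_1\Omega_\times$, and $\Omega$ is bounded.

**Lemma 1.** *In Model I, $H$ is bounded on $[0,\infty)$ if and only if $v=0$.*

*Proof.* One has $G(t)=G(0)e^{t\Gamma_0}$. If $a=0$, then $e^{t\Gamma_0}=I+tvn^\top$. If $a\neq0$, then $\Gamma_0$ is diagonalizable with eigenvalues $2a/3,-a/3,-a/3$, at least one of which is positive. ∎

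### B. The observers

The reference features $\mathring p_i$ are finitely many unit vectors. They are assumed *consistent*: there are four of them of which any three are linearly independent. As in [1], $\Omega$ and $p_i=H^{-1}\mathring p_i/|H^{-1}\mathring p_i|$ are measured exactly at all times. Fix gains $k_i,k_I>0$ and set
$$E=\hat HH^{-1},\qquad e_i=\frac{\hat Hp_i}{|\hat Hp_i|}=\frac{E\mathring p_i}{|E\mathring p_i|},\qquad \Delta=-\sum_ik_i\pi_{e_i}\mathring p_ie_i^\top .$$
The observer for Model I is
$$\dot{\hat H}=\hat H(\Omega_\times+\hat\Gamma)-\Delta\hat H,\qquad \dot{\hat\Gamma}=[\hat\Gamma,\Omega_\times]-k_I\mathrm{Ad}_{\hat H^\top}\Delta, \tag{2}$$
and the observer for Model II is
$$\dot{\hat H}=\hat H(\Omega_\times+\hat\Gamma_1^0)-\Delta\hat H,\qquad \dot{\hat\Gamma}_1=\hat\Gamma_1\Omega_\times-k_I\mathrm{Ad}_{\hat H^\top}\Delta. \tag{3}$$

Let $\mathcal L_0(E)=\sum_i\frac{k_i}2|e_i-\mathring p_i|^2$ and $D=\mathrm{Ad}_{E^\top}\Delta$. We use three facts established in the proofs of Lemmas 1 and 2 and Theorem 1 of [1].

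- For $X\in\mathfrak{sl}(3)$, $d\mathcal L_0[XE]=\langle\Delta,X\rangle$. Hence $d\mathcal L_0[EX]=\langle D,X\rangle$.
- The symmetric operator $LX=\sum_ik_i\pi_{\mathring p_i}X\mathring p_i\mathring p_i^\top$ is positive definite on $\mathfrak{sl}(3)$. It is the derivative of $\Delta$, and of $D$, at $E=I$.
- $\Delta$ vanishes only at $E=I$.

### C. Error dynamics

In Model I, define
$$Z=R(\Gamma-\hat\Gamma)R^\top\in\mathfrak{sl}(3),\qquad A=\mathrm{Ad}_G .$$
In Model II, define $Z=(\Gamma_1-\hat\Gamma_1)R^\top\in\mathbb R^{3\times3}$ and $A=\mathrm{Ad}_G\circ B$, where $BZ=(RZ)^0$. Substituting $\hat H=EGR$ into (2) or (3) gives, in both cases,
$$\dot E=-\Delta E-E\,(AZ),\qquad \dot Z=k_IA^*D. \tag{4}$$
Moreover,
$$AA^*=\mathrm{Ad}_{GG^\top},\qquad \dot A=A\Theta,\qquad \theta:=\sup_t\|\Theta(t)\|<\infty . \tag{5}$$
In Model I, $\Theta=\mathrm{ad}_{\Gamma_0}$. In Model II, $BB^*=I$ and $\Theta=B^*(\mathrm{ad}_{\Gamma_0}B+\dot B)$. The Lyapunov function of [1] satisfies
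$$\mathcal L=\mathcal L_0(E)+\frac{|Z|^2}{2k_I},\qquad \dot{\mathcal L}=-|\Delta|^2. \tag{6}$$

A homography depends continuously on the images of four points in general position [13]. Hence $\mathcal L_0(E)\to0$ forces $E\to I$, and $c_*:=\liminf_{|E|\to\infty}\mathcal L_0(E)$ is positive. Fix any $c\in(0,c_*)$ and put
$$\mathcal K=\{\mathcal L_0\le c\},\qquad \mathcal D=\{\mathcal L\le c\}.$$
These sets are compact and independent of the motion. Solutions starting in $\mathcal D$ exist for all later times and remain there. With $x=|E-I|$, the facts above give
$$|\Delta|\asymp|D|\asymp x,\qquad \mathcal L_0\asymp x^2\quad\text{on }\mathcal K,\qquad\quad \int_\tau^\infty x^2\,dt\le C\mathcal L(\tau). \tag{7}$$
Here and below, constants may depend on the features, the gains, $c$ and the motion. They do not depend on time or on the solution in $\mathcal D$.

## III. Convergence on SL(3) along unbounded trajectories

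### A. Adapted coordinates

Define
$$M=(I+AA^*)^{-1},\qquad F=MA,\qquad \Pi=A^*MA,\qquad \|X\|_t^2=\langle X,M(t)X\rangle .$$
The norm $\|\cdot\|_t$ discounts the directions that $A$ expands. The singular value decomposition shows that $M$, $I-M$, $F$ and $\Pi$ have norm at most one. Direct computation using (5) gives
$$FA^*=I-M,\quad A(I-\Pi)=F,\quad \dot F=F\Theta-F(\Theta+\Theta^*)\Pi,\quad \dot\Pi=\Theta^*\Pi+\Pi\Theta-\Pi(\Theta+\Theta^*)\Pi. \tag{8}$$
In particular, $\dot F$ and $\dot\Pi$ are bounded. We will often use
$$\langle AY,FY\rangle=\|AY\|_t^2=\langle Y,\Pi Y\rangle\le|Y|^2,\qquad |\langle X,FY\rangle|\le\|X\|_t|Y|,\qquad \|X\|_t\le|X| .$$

The next lemma shows that, in suitable coordinates, the nonlinearity in $\dot E$ is quadratically small in this norm, however large $A$ is.

**Lemma 2.** *There is a smooth map $\phi:[0,\infty)\times\mathrm{SL}(3)\to\mathfrak{sl}(3)$ such that, for $E\in\mathcal K$ and $Y\in\mathfrak{sl}(3)$,*
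$$\phi=E-I+O(x^2),\qquad \partial_t\phi=O(x^2),\qquad \big\|d_E\phi[EY]-Y\big\|_t\le Cx\|Y\|_t. \tag{9}$$
*The constants depend on the motion only through $\theta$. Along solutions of (4) in $\mathcal D$,*
$$\dot\phi=-\Delta-AZ+r,\qquad \|r\|_t\le Cx\,(x+\|AZ\|_t). \tag{10}$$

*Proof.* Fix an integer $j\ge0$. Work in an orthonormal basis in which $G(j)G(j)^\top=\mathrm{diag}(s_1^2,s_2^2,s_3^2)$ with $s_1\ge s_2\ge s_3>0$. By (5),
$$\|Y\|_j^2=\sum_{k,l}\frac{Y_{kl}^2}{1+s_k^2/s_l^2}.$$
Gram–Schmidt orthogonalization gives a unique smooth factorization $E=QT$, where $Q$ has mutually orthogonal columns and $T$ is upper triangular with unit diagonal. Set $\phi_j(E)=(Q+T-2I)^0$. One has
$$E-I=(Q+T-2I)+(Q-I)(T-I),$$
and $\mathrm{tr}(E-I)=O(x^2)$ because $\det E=1$. Hence $\phi_j=E-I+O(x^2)$ and $d\phi_j[EY]=Y+O(x|Y|)$. The constants are independent of the basis, since $\mathrm O(3)$ is compact.

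Write $Y=Y^++Y^-$, where $Y^+$ is the strictly upper triangular part. Then $|Y^-|\le\sqrt2\|Y\|_j$, so
$$\|d\phi_j[EY^-]-Y^-\|_j\le Cx\|Y\|_j .$$
Right multiplication of $E$ by $e^{hY^+}$ leaves $Q$ unchanged and replaces $T$ by $Te^{hY^+}$. Therefore
$$d\phi_j[EY^+]-Y^+=(T-I)Y^+ .$$
The only possibly nonzero entry of this matrix is $T_{12}Y_{23}$, in position $(1,3)$. Since $s_1/s_3\ge s_2/s_3$, its $\|\cdot\|_j$ norm is at most $|T_{12}|\,\|Y\|_j\le Cx\|Y\|_j$. This proves the last bound of (9) for $\phi_j$ at time $j$.

By (5), $\pm\frac{d}{dt}(I+AA^*)\le2\theta(I+AA^*)$. The norms $\|\cdot\|_t$ and $\|\cdot\|_j$ thus differ by at most a factor $e^\theta$ when $|t-j|\le1$. Choose a smooth $\chi\ge0$, supported in $(-1,1)$, whose integer translates sum to one, and put
$$\phi(t,E)=\sum_{j\ge0}\chi(t-j)\phi_j(E).$$
The first and last bounds of (9) follow. The second follows from $\sum_j\dot\chi(t-j)=0$.

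Finally, $E^{-1}\dot E=-\mathrm{Ad}_{E^{-1}}\Delta-AZ=-\Delta-AZ+O(x^2)$. Inserting this into (9) gives (10). ∎

### B. Convergence of the group error

**Theorem 1.** *Consider observer (2) under Model I, or observer (3) under Model II. For every initial error in $\mathcal D$, one has $E(t)\to I$ and $\|AZ\|_t\to0$. No bound on $H$ is required.*

*Proof.* Let $W=\langle\phi,FZ\rangle$, so that $|W|\le Cx$. By (4) and (8),
$$\tfrac d{dt}(FZ)=\dot FZ+k_I(I-M)D,$$
which is bounded. Together with (10), this gives
$$\dot W=-\|AZ\|_t^2+O(x).$$
By (7), $\beta(t)=\int_{t-1}^{t+2}x$ tends to zero. Each of the intervals $[t-1,t]$ and $[t+1,t+2]$ contains a time at which $x\le\beta(t)$. Integrating $\dot W$ between these two times yields
$$\int_t^{t+1}\|AZ\|_u^2\,du\le C\beta(t).$$
Consequently the nonnegative function
$$\mathcal U=\mathcal L_0+\frac{\|AZ\|_t^2}{2k_I}=\mathcal L-\frac{\langle Z,(I-\Pi)Z\rangle}{2k_I}$$
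satisfies $\int_t^{t+1}\mathcal U\to0$. By (6) and (8),
$$\dot{\mathcal U}=-|\Delta|^2+\frac{\langle Z,\dot\Pi Z\rangle}{2k_I}-\langle FZ,D\rangle,$$
which is bounded. Hence $\mathcal U\to0$, and both claims follow. ∎

**Remark 1 (other groups).** Consider (4) on any matrix Lie group. Let $\mathcal L_0$ be smooth with a nondegenerate minimum $\mathcal L_0(I)=0$, let $\Delta$ and $D$ be its right- and left-trivialized gradients, and let $A=\mathrm{Ad}_G$ with $G^{-1}\dot G$ bounded. This is the gradient case of the error system of [7]. Theorem 1 remains true for sufficiently small initial errors, and only the construction of $\phi_j$ changes.

At time $j$, let $\mathfrak f$ be the sum of the eigenspaces of $AA^*$ with eigenvalues at least one. Near $I$, write $E=e^we^u$ with $w\in\mathfrak f^\perp$ and $u\in\mathfrak f$, and put $\phi_j=w+u$. These charts are uniform in $j$, by compactness of the Grassmannians. One has
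$$\|X\|_j^2=\min\{|X_1|^2+|X_2|^2:X=X_1+AX_2\},\qquad [u,AX_2]=A[A^{-1}u,X_2],\qquad |A^{-1}u|\le|u| .$$
Hence $\|[u,X]\|_j\le C|u|\,\|X\|_j$. With $g(z)=(1-e^{-z})/z$, the left-trivialized differential of the inverse chart is
$$Y'+Y''\mapsto e^{-\mathrm{ad}_u}g(\mathrm{ad}_w)Y'+g(\mathrm{ad}_u)Y'',\qquad Y'\in\mathfrak f^\perp,\ Y''\in\mathfrak f .$$
Since $|Y'|\le\sqrt2\|Y'+Y''\|_j$, this map differs from the identity by $O(x)$ in the operator norm of $\|\cdot\|_j$. So does its inverse, which is the bound required in (9).

## IV. Application to steady flight

Unless otherwise stated, this section concerns observer (2) under Model I with $v\ne0$.

### A. Directions in which adaptation stalls

Define
$$\mathfrak w_+=\{bn^\top:b\perp n\},\qquad \mathfrak w_-=\{vb^\top:b\perp v\}.$$
In view of (1), the first space describes errors in the velocity parallel to the scene, and the second describes errors in the scene normal. Define $\mathfrak w$, its dimension $m$, and a rate $\epsilon(t)$ as follows.

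| Motion | $\mathfrak w$ | $m$ | $\epsilon(t)$ |
|---|---|---|---|
| Descent, $a>0$ | $\mathfrak w_+$ | 2 | $e^{-at}$ |
| Climb, $a<0$ | $\mathfrak w_-$ | 2 | $e^{at}$ |
| Level flight, $a=0$ | $\mathfrak w_++\mathfrak w_-$ | 3 | $(1+t)^{-1}$ |

In every case $\delta(\tau):=\big(\int_\tau^\infty\epsilon^2\big)^{1/2}$ is finite and tends to zero. For level flight we use the orthonormal basis $b_1=v/|v|$, $b_2=n\times b_1$, $b_3=n$, and write $s=|v|t$.

**Lemma 3.** *There are smooth orthogonal projections $P(t)$ on $\mathfrak{sl}(3)$, converging to the projection onto $\mathfrak w$, and constants $c_0,t_1>0$ such that*
$$\|AP\|\le C\epsilon,\qquad \|\dot P\|\le C\epsilon^2,\qquad \|AY\|_t\ge c_0|Y|\ \text{ if }PY=0\text{ and }t\ge t_1. \tag{11}$$

*Proof.* Recall that $A=\mathrm{Ad}_{G(0)}\mathrm{Ad}_{e^{t\Gamma_0}}$.

Suppose first that $a\neq0$. Then $\mathrm{ad}_{\Gamma_0}$ is diagonalizable. It equals $-a$ on $\mathfrak w_+$ and $a$ on $\mathfrak w_-$, and it has a four-dimensional kernel. Take for $P$ the constant projection onto $\mathfrak w$. The first two bounds hold. On the six-dimensional sum of the other eigenspaces, $A$ is bounded below uniformly in $t$.

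Suppose next that $a=0$, so that $e^{t\Gamma_0}=I+sb_1b_3^\top$. Put $h=\sqrt{1+s^2}$ and
$$f_1=(sb_1-b_3)/h,\qquad f_2=b_2,\qquad f_3=(b_1+sb_3)/h .$$
This basis is orthonormal, with $f_k=b_k+O(\epsilon)$ and $\dot f_k=O(\epsilon^2)$. Let $P$ project onto the span of $f_1f_2^\top$, $f_2f_3^\top$ and $f_1f_3^\top$. The map $\mathrm{Ad}_{e^{t\Gamma_0}}$ sends these three matrices to
$$-b_3b_2^\top/h,\qquad b_2b_1^\top/h,\qquad -b_3b_1^\top/h^2. \tag{12}$$
The first two bounds follow. The singular values of $A$ are $1,1$ and the six ratios of pairs of singular values of $G$. At least five of them are therefore at least one.

In both cases the $8-m$ largest singular values of $A$ are bounded below by a constant $\sigma>0$. Let $P'$ project onto right singular vectors for the other $m$. Since $P$ and $P'$ have equal rank,
$$\|P-P'\|=\|(I-P')P\|\le\|AP\|/\sigma\to0 .$$
Also $\|AY\|_t^2\ge\frac{\sigma^2}{1+\sigma^2}|(I-P')Y|^2$. This proves the last bound. ∎

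Split the velocity error into its weakly and strongly corrected parts, $Z_w=PZ$ and $Z_s=Z-Z_w$. Put
$$\mathcal V=\mathcal L_0+\frac{|Z_s|^2}{2k_I},\qquad \mathcal V_\kappa=\mathcal V+\kappa\langle\phi,FZ_s\rangle .$$

**Lemma 4.** *Along solutions in $\mathcal D$,*
$$|Z_w(t)-Z_w(\tau)|\le C\delta(\tau)\,\mathcal L(\tau)^{1/2}\qquad(t\ge\tau\ge0). \tag{13}$$
*There are $\kappa,\mu>0$ such that $\mathcal V_\kappa\asymp\mathcal V$ and*
$$\dot{\mathcal V}_\kappa\le-2\mu\mathcal V_\kappa+C\epsilon^2|Z|^2\qquad(t\ge t_1). \tag{14}$$

*Proof.* By (4) and (11),
$$\dot Z_w=\dot PZ+k_I(AP)^*D=O(\epsilon^2|Z|+\epsilon x). \tag{15}$$
Integration, the Cauchy–Schwarz inequality and (7) give (13).

Since $\mathcal V=\mathcal L-|Z_w|^2/(2k_I)$ and $P\dot PP=0$,
$$\dot{\mathcal V}=-|\Delta|^2-\langle AZ_w,D\rangle-k_I^{-1}\langle Z_w,\dot PZ_s\rangle. \tag{16}$$
By Young's inequality, this is at most $-c_1x^2+C\epsilon^2|Z|^2$ for some $c_1>0$. Next, (8) gives
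$$\tfrac d{dt}(FZ_s)=\dot FZ_s+k_I(I-M)D-F\dot Z_w. \tag{17}$$
Combine this with (10), (11) and (15), noting that $\|r\|_t\le Cx$ on $\mathcal D$. For $t\ge t_1$,
$$\begin{aligned}\tfrac d{dt}\langle\phi,FZ_s\rangle&\le-c_0^2|Z_s|^2+C(x+\epsilon|Z|)(x+|Z_s|)\\&\le-\tfrac12c_0^2|Z_s|^2+Cx^2+C\epsilon^2|Z|^2 .\end{aligned}$$
Since $|\langle\phi,FZ_s\rangle|\le Cx|Z_s|$, a sufficiently small $\kappa$ gives both remaining claims. ∎

### B. The limit of the velocity estimate

Near the equilibrium $(E,Z)=(I,0)$ we use the coordinates $\zeta=(\log E,Z)\in\mathbb R^{16}$, in which $\mathcal L\asymp|\zeta|^2$. A set has *density one at the equilibrium* if the fraction of the ball $|\zeta|<\rho$ that it occupies tends to one as $\rho\to0$.

**Theorem 2.** *Consider observer (2) under Model I with $v\neq0$, any consistent features, any positive gains, and initial errors in $\mathcal D$.*

1. *The velocity error $Z(t)$ converges to a limit $Z_\infty\in\mathfrak w$. The error $|E-I|$ is $O(1/t)$ if $a=0$, and decays exponentially if $a\ne0$.*
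2. *The map $\zeta(0)\mapsto Z_\infty$ is continuous. It is differentiable at the equilibrium, with derivative onto $\mathfrak w$. Every sufficiently small element of $\mathfrak w$ occurs as a limit, and $Z_\infty\ne0$ on a set of density one at the equilibrium. In particular, the equilibrium is stable but not attractive.*
3. *If $a=0$, the set $\mathcal S\subset\mathcal D$ of initial errors with $Z_\infty=0$ has Hausdorff dimension at most $16-m$, and hence measure zero. The same holds for $a\neq0$ if $|v|$ is sufficiently small, the direction of $v$ and all other data being fixed.*

*Proof.* *Part 1.* By (13), $Z_w$ converges, and its limit lies in $\mathfrak w$. By (14),
$$\mathcal V(t)\le Ce^{-2\mu t}+C\int_{t_1}^te^{-2\mu(t-u)}\epsilon(u)^2\,du .$$
The right side is $O(t^{-2})$ if $a=0$, and decays exponentially otherwise. Since $\mathcal V\asymp x^2+|Z_s|^2$, the claim follows.

*Part 2.* Start the system at time $\tau$ from a small state $\zeta$, and let $g_{t,\tau}(\zeta)=Z_w(t)$. This map is smooth and vanishes at zero. By (13) and the monotonicity of $\mathcal L$,
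$$|g_{t',\tau}(\zeta)-g_{t,\tau}(\zeta)|\le C\delta(t)|\zeta|\qquad(t'\ge t\ge\tau).$$
It follows that the limit $Z_\infty$ is continuous in $\zeta$, that the derivatives $dg_{t,\tau}(0)$ converge to a linear map $\Lambda_\tau$, and that
$$Z_\infty=\Lambda_\tau\zeta+o(|\zeta|).$$
In particular, $\Lambda_\tau$ takes values in $\mathfrak w$.

Let $\Psi(t,\tau)$ be the transition matrix of the linearization of (4) at the equilibrium. It is invertible, and by (6) it is bounded uniformly in $t\ge\tau$. Writing $\bar P(\tau)(X,Z)=P(\tau)Z$, we have
$$\Lambda_\tau=\Lambda_t\Psi(t,\tau),\qquad \|\Lambda_\tau-\bar P(\tau)\|\le C\delta(\tau). \tag{18}$$
The second relation shows that $\Lambda_\tau$ has rank $m$ for large $\tau$. The first then shows that $\Lambda_0$ has rank $m$.

Let $J$ be a right inverse of $\Lambda_0$. The map $w\mapsto Z_\infty(Jw)=w+o(|w|)$ is continuous near zero in $\mathfrak w$. By Brouwer's fixed point theorem, its image contains a neighbourhood of zero.

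Finally, the points of $\mathcal S$ with $|\zeta|<\rho$ lie in a slab $|\Lambda_0\zeta|\le o(\rho)$. The relative volume of this slab in the ball tends to zero. Stability follows from (6).

*Part 3.* Consider a solution starting in $\mathcal S$. Letting the later time tend to infinity in (13) gives $|Z_w(t)|^2\le C\delta(t)^2\mathcal L(t)$. Hence $\mathcal L\le2\mathcal V$ for large $t$. The last term of (14) can then be absorbed, so that $\dot{\mathcal V}_\kappa\le-\mu\mathcal V_\kappa$ for large $t$. Thus, uniformly on $\mathcal S$, solutions eventually lie in the chart and satisfy
$$|\zeta(t)|\le Ce^{-\mu t/2}.$$

In the chart, the second derivatives of the vector field (4) are bounded by $C(1+\|A(t)\|)$. The difference $y$ of two solutions starting in $\mathcal S$ therefore satisfies, for large $\tau$,
$$y(t)=\Psi(t,\tau)y(\tau)+\int_\tau^t\Psi(t,u)q(u)\,du,\qquad |q|\le\omega|y|,\qquad \omega(t)=C(1+\|A(t)\|)e^{-\mu t/2}.$$

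The function $\omega$ is integrable under the stated hypotheses. If $a=0$, this follows from $\|A\|=O(t^2)$. If $a\ne0$, then $\|A\|=O(e^{|a|t})$, and it suffices that $|a|<\mu/2$. Replacing $v$ by $\nu v$, with $0<\nu\le1$, replaces $A(t)$, $\epsilon(t)$ and $t_1$ by $A(\nu t)$, $\epsilon(\nu t)$ and $t_1/\nu$. The other constants in Lemmas 2 and 3 remain valid, and hence so does $\mu$. Thus $|a|<\mu/2$ for small $\nu$.

Gronwall's inequality now gives $|y(t)|\le C|y(\tau)|$. Apply $\Lambda_t$ to the integral equation, use (18), and let $t\to\infty$. Since $y(t)\to0$,
$$|\bar P(\tau)y(\tau)|\le C\Big(\delta(\tau)+\int_\tau^\infty\omega\Big)|y(\tau)|\le\tfrac12|y(\tau)|$$
for one sufficiently large $\tau$, the same for all pairs of solutions. The image of $\mathcal S$ at time $\tau$ is therefore a Lipschitz graph over a subset of $\ker\bar P(\tau)$, a space of dimension $16-m$. The flow from time $0$ to time $\tau$ is a diffeomorphism onto its image, which completes the proof. ∎

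**Remark 2 (size of the bias).** The bias need not be a small fraction of the velocity. Consider a descent with $\xi(0)=0$, initialized with $\hat H(0)=H(0)$ and $\hat\Gamma(0)=0$. Then $\mathcal L(0)\le|v|^2/(2k_I)$, and we assume that this bound is at most $c$. The lateral velocity $\pi_nv$ is estimated by $\hat v=\pi_nR\hat\Gamma R^\top n$. Here $AP=e^{-at}P$, so (15), (6) and the Cauchy–Schwarz inequality give, for all $t$,
$$|\hat v(t)|=|Z_w(t)-Z_w(0)|\le k_I\int_0^\infty e^{-au}|D|\,du\le\frac12\max_{E\in\mathcal K}\|\mathrm{Ad}_E\|\,\sqrt{\frac{k_I}{a}}\;|v| .$$
When $k_I/a$ is small, only a small multiple of $|v|$ is ever learned.

**Remark 3 (the second observer).** Observer (3) is also affected. If $\Omega=0$, then $(\hat H,\hat\Gamma_1^0)$ obeys (2). On a descending spiral in Model II, with $\eta=R^\top n$ constant and $a>0$, one has
$$A(bn^\top)=(d/\mathring d)\,Rb\,n^\top=O(e^{-at})\qquad(b\perp\eta).$$
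Let $P$ be the constant projection onto the space of these matrices $bn^\top$. The proofs of (13) and of Theorem 2(2) use only the first two bounds of (11), so they apply to $PZ$. Hence $PZ$ has a nonzero limit on a set of density one at the equilibrium.

### C. The homography error in level flight

**Theorem 3.** *In the setting of Theorem 2, suppose that $a=0$ and $\xi(0)=0$. Write*
$$Z_\infty=z_{12}b_1b_2^\top+z_{23}b_2b_3^\top+z_{13}b_1b_3^\top,\qquad X_\infty=L^{-1}\big(z_{12}b_3b_2^\top-z_{23}b_2b_1^\top\big).$$
*Then*
$$E(t)=I+\frac{X_\infty}{|v|t}+O(t^{-3/2}),\qquad \big(\hat H(t)-H(t)\big)R(t)^\top\longrightarrow X_\infty b_1n^\top. \tag{19}$$
*The last limit is nonzero on a set of initial errors of density one at the equilibrium. On that set, $|E-I|$ has exact order $1/t$ and $|\hat H-H|$ has a positive limit.*

*Proof.* Here $G=I+sb_1b_3^\top$. By the proof of Theorem 2(1), $x$ and $Z_s$ are $O(t^{-1})$. Then (10), (11) and (15) give
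$$\|r\|_t=O(t^{-2}),\qquad \dot Z_w=O(t^{-2}),\qquad Z_w=Z_\infty+O(t^{-1}).$$
For $t\ge t_1$, define
$$\lambda(t)=\frac1s\Big(z_{12}\,(b_3-b_1/s)\,b_2^\top-z_{23}\,b_2\,(b_1+b_3/s)^\top\Big)\in\mathfrak{sl}(3).$$
Then $\lambda=O(t^{-1})$ and $\dot\lambda=O(t^{-2})$. From (12) and direct multiplication,
$$AZ_w=-\lambda+O(t^{-2}),\qquad A^*\lambda=-s^{-2}\big(z_{12}b_1b_2^\top+z_{23}b_2b_3^\top\big). \tag{20}$$
Put $\psi=\phi-L^{-1}\lambda$, which is $O(t^{-1})$. By (9) and Taylor's formula, both $\Delta-\lambda$ and $D-\lambda$ equal $L\psi+O(t^{-2})$.

We repeat the argument of Lemma 4 with the energy recentred at $\psi=0$:
$$\mathcal V'=\mathcal V-\langle\lambda,\phi\rangle+\tfrac12\langle\lambda,L^{-1}\lambda\rangle=\tfrac12\langle\psi,L\psi\rangle+\frac{|Z_s|^2}{2k_I}+O(t^{-3}).$$
By (16) and (20),
$$\dot{\mathcal V}=-|\Delta|^2+\langle\lambda,\Delta\rangle+O(t^{-3}).$$
Moreover, $\langle\lambda,AZ_s\rangle=\langle A^*\lambda,Z_s\rangle=O(t^{-3})$ and
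$$|\langle\lambda,r\rangle|\le\big(|\lambda|^2+|A^*\lambda|^2\big)^{1/2}\|r\|_t=O(t^{-3}).$$
So (10) gives $\frac d{dt}\langle\lambda,\phi\rangle=-\langle\lambda,\Delta\rangle+|\lambda|^2+O(t^{-3})$. Therefore
$$\dot{\mathcal V}'=-|\Delta-\lambda|^2+O(t^{-3})=-|L\psi|^2+O(t^{-3}).$$

For the cross term, (10) and (20) give
$$\dot\psi=-L\psi-AZ_s+r',\qquad \|r'\|_t=O(t^{-2}).$$
Since $(I-M)\lambda=FA^*\lambda=O(t^{-2})$, equation (17) gives $\frac d{dt}(FZ_s)=O(|Z_s|+|\psi|+t^{-2})$. By (11) and Young's inequality,
$$\tfrac d{dt}\langle\psi,FZ_s\rangle\le-\tfrac12c_0^2|Z_s|^2+C|\psi|^2+Ct^{-3}.$$

For small $\kappa'>0$, the function $\mathcal Y=\mathcal V'+\kappa'\langle\psi,FZ_s\rangle$ is comparable to $|\psi|^2+|Z_s|^2$ up to an additive $O(t^{-3})$. It satisfies
$$\dot{\mathcal Y}\le-\mu'\mathcal Y+Ct^{-3}$$
for some $\mu'>0$. Hence $\psi=O(t^{-3/2})$, which is the first formula in (19). The second follows from
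$$(\hat H-H)R^\top=(E-I)(I+sb_1n^\top).$$

The linear map $Z_\infty\mapsto X_\infty b_1$ is not zero. Indeed, for $z_{12}=0$ and $z_{23}=1$,
$$b_2^\top X_\infty b_1=-\langle b_2b_1^\top,L^{-1}(b_2b_1^\top)\rangle<0 .$$
By Theorem 2(2), the map $\zeta(0)\mapsto X_\infty b_1$ therefore has a nonzero derivative at the equilibrium. The slab argument used there gives the density statement. ∎

The offset in (19) has the same form as the translation term $\xi n^\top/d$ of (1). It cannot be detected by checking that the innovation tends to zero.

### D. A modification without bias

The bias is caused by the adaptation law, and the same measurements suffice to remove it. In Model I, the matrix $N=\mathrm{Ad}_H\Gamma=\mathrm{Ad}_{G(0)}\Gamma_0$ is constant, and $\dot H=NH+H\Omega_\times$. With $\Xi=L^{-1}\Delta$ and $\ell=(1+2|\hat N|^2)^{1/2}$, consider
$$\dot{\hat H}=\big(\hat N-2\ell\,\Xi-[\hat N,\Xi]\big)\hat H+\hat H\Omega_\times,\qquad \dot{\hat N}=-\ell^2\,\Xi,\qquad \hat\Gamma=\mathrm{Ad}_{\hat H^{-1}}\hat N, \tag{21}$$
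where $\hat N\in\mathfrak{sl}(3)$. The operator $L^{-1}$ is computed once from the reference features.

**Proposition 1.** *Under Model I, for every $v$, if $(E,\hat N)$ starts sufficiently close to $(I,N)$, then observer (21) makes $\hat H-H$ and $\hat\Gamma-\Gamma$ tend to zero exponentially.*

*Proof.* The pair $(E,\hat N)$ obeys an autonomous system, with
$$\dot E=\big(\hat N-2\ell\,\Xi-[\hat N,\Xi]\big)E-EN .$$
Put $X=\log E$, $\tilde N=N-\hat N$ and $\ell_0=(1+2|N|^2)^{1/2}$. The linearization is
$$\dot X=-2\ell_0X-\tilde N,\qquad \dot{\tilde N}=\ell_0^2X,$$
whose only eigenvalue is $-\ell_0$. Nearby solutions therefore converge at every exponential rate below $\ell_0$.

The eigenvalues of $N$ are those of $\Gamma_0$, so $|N|^2\ge2a^2/3$ and $\ell_0>|a|$. Both $|H|$ and $\|\mathrm{Ad}_{H^{-1}}\|$ are $O\big((1+t)^2e^{|a|t}\big)$. The result follows from $\hat H-H=(E-I)H$ and $\hat\Gamma-\Gamma=\mathrm{Ad}_{H^{-1}}(\mathrm{Ad}_{E^{-1}}\hat N-N)$. ∎

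## V. Conclusions

The boundedness hypothesis in the analysis of observer (2) excludes every translating motion of its own model. We have shown that, on compact Lyapunov sublevel sets, this hypothesis is unnecessary for convergence of the group error and cannot be dropped for the velocity estimate. For typical small initial errors, a descent leaves an error in the lateral velocity, a climb leaves an error in the scene normal, and level flight leaves both. In level flight from the reference position, the homography estimate itself typically keeps an explicit offset.

For descents and climbs at arbitrary speed, we proved failure of convergence on a set of density one at the equilibrium. Whether it fails for almost every initial error in $\mathcal D$ remains open in those cases. All results concern exact, continuously available measurements. In particular, no claim is made about the sensitivity of (21) to image noise.
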